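# Critical exponents for Laplace transform estimates on Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catoni proved an almost Gaussian estimate for the log-Laplace transform of a function of $N$ steps of a mixing Markov chain. It assumes that the first differences are $O(N^{-1/2})$ and that each second difference is $O(N^{\zeta-3/2})$, with $\zeta<1/2$. We assume instead that the matrix of second differences has, at each point, row sums or operator norm $O(N^{\zeta-1/2})$. The critical value of $\zeta$ then depends on the chain. For the lazy random walk on a cycle of length $q\ge3$, it is exactly $1/(2m+2)$ for row sums and $1/(2^{m+2}-2)$ for the operator norm, where $m=\lfloor (q-3)/4\rfloor$. With $m=\lceil r/2\rceil-1$, the same numbers are the smallest critical exponents among finite stationary chains with $P^r>0$. They are attained by a sliding window of $r$ bits, for which we also find the exact order of the error when $r\ge3$.

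*MSC:* 60E15; 60F05; 60J10

*Keywords:* Deviation inequalities; Markov chains; Second order differences; Central limit theorem

## Introduction

Let $X=(X_1,\dots,X_N)$ be a stationary Markov chain on a finite set $\mathfrak X$, with a fixed irreducible aperiodic transition matrix $P$. We study
$$\Lambda(W,\lambda)=\log\mathbb E e^{\lambda W}-\lambda\mathbb E W-\frac{\lambda^2}{2}\mathbb V(W)$$
for $W=f(X)$, where $\mathbb V$ is the variance. If $\Lambda$ tends to zero for every $\lambda$ and the variance converges, the central limit theorem holds.

Catoni [3, Corollary 3.1 and Remark 3.6] obtained $\Lambda=O(N^{\zeta-1/2})$ when the first differences of $f$ are $O(N^{-1/2})$ and each second difference is $O(N^{\zeta-3/2})$. He observed that a nonlinear function of a normalised sum has $\zeta=1/2$ and need not have a Gaussian limit. His critical exponent is thus $1/2$, for chains as for independent variables.

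A bound on each entry is restrictive: it excludes even $N^{-1/2}\sum x_ix_{i+1}$. Later work uses matrix norms. Chatterjee's second order Poincaré inequalities [5] involve the operator norm of the Hessian. Hilbert–Schmidt norms are used by Maurer [8] for independent variables, and by Götze, Sambale and Sinulis [6] under a logarithmic Sobolev inequality for a Gibbs sampler. The first order bounded differences inequality passes to uniformly ergodic chains with only a change of constants [7,10]. One might therefore expect Catoni's theorem to hold with a matrix norm and the same exponent. We show that it does not, and we compute the loss.

Write $x^{i,e}$ for the word $x$ with its $i$th letter replaced by $e$, and put $\Delta_if(x,e)=f(x)-f(x^{i,e})$. Let $H_f(x,y)$ be the symmetric matrix with zero diagonal and off-diagonal entries $\Delta_i\Delta_jf(x,y_i,y_j)$, where $y_i$ is substituted at $i$ and $y_j$ at $j$. For $p\in\{2,\infty\}$ put
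$$B(f)=\max_{x,i,e}|\Delta_if(x,e)|,\qquad \kappa_p(f)=\max_{x,y}\|H_f(x,y)\|_{\ell^p\to\ell^p}.$$
As in [3], the maxima run over the whole product space. By symmetry $\kappa_2\le\kappa_\infty$. For $\zeta\ge0$ define
$$\mathcal H_p(N,\zeta)=\{f:\ B(f)\le N^{-1/2},\ \kappa_p(f)\le N^{\zeta-1/2}\},$$
$$\mathcal E_p(N,\zeta,\lambda)=\sup_{f\in\mathcal H_p(N,\zeta)}|\Lambda(f(X),\lambda)|.$$
The case $p=\infty$ is Catoni's hypothesis averaged over one of its two indices. The *critical exponent* $\zeta_p(P)$ is the supremum of those $\zeta$ for which $\mathcal E_p(N,\zeta,\lambda)\to0$ for every $\lambda$.

We shall find the critical exponents
$$\gamma_\infty(m)=\frac1{2m+2},\qquad \gamma_2(m)=\frac1{2^{m+2}-2},\qquad m=0,1,2,\dots$$
The first cases are as follows.

| $m$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Lazy walk on a cycle of length | 3–6 | 7–10 | 11–14 | 15–18 |
| Sliding window of length | 1–2 | 3–4 | 5–6 | 7–8 |
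| Exponent for row sums | 1/2 | 1/4 | 1/6 | 1/8 |
| Exponent for the operator norm | 1/2 | 1/6 | 1/14 | 1/30 |

We know of no earlier example of this loss. It is caused by forbidden transitions, and does not occur when $P^2>0$.

Our examples rest on additive functionals, such as a winding number, that can be decoded in spite of a few wrong letters. This lets us extend Catoni's example from the trajectories to $\mathfrak X^N$ with much smaller second differences. For the converse, we corrupt the trajectory at random, smooth $f$ by this noise, and remove the bias by Richardson extrapolation. The first section gives the examples, the second proves the converse for independent blocks, and the third passes to Markov chains.

## 1. Non-Gaussian functionals of rigid chains

A word is *admissible* if all its transitions have positive probability. We write $d$ for the Hamming distance and $x_i^j=(x_i,\dots,x_j)$. For $\phi:\mathfrak X^2\to\mathbb R$ and a word $u$, put $\phi(u)=\sum_i\phi(u_i,u_{i+1})$.

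We call $P$ *$m$-rigid* if some $\phi$ has the following two properties.

- **(R1)** $W_N=N^{-1/2}\phi(X)$ is centred, and its variance has a positive limit $s^2$.
- **(R2)** $\phi(u)=\phi(v)$ whenever $u,v$ are admissible, have the same length and the same first and last letters, and $d(u,v)\le2m$.

By the central limit theorem for finite chains, $W_N$ converges in law to $\xi\sim\mathcal N(0,s^2)$. Each of its exponential moments is bounded in $N$ (see Lemma 3.1).

**Theorem 1.1.** *Let $P$ be $m$-rigid, $p\in\{2,\infty\}$ and $\gamma=\gamma_p(m)$. There is a constant $K_0$ such that, for all large $N$, there are functions $f_0,f_1$ with*
$$f_0/K_0\in\mathcal H_p(N,0),\qquad f_1/K_0\in\mathcal H_p(N,\gamma),$$
*and, almost surely,*
$$f_0(X)=W_N,\qquad f_1(X)=\sqrt{1+W_N^2}.$$

**Corollary 1.1.** *Under the same assumptions, for each $\lambda\ne0$ there is $c>0$ such that, for all large $N$,*
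$$\mathcal E_p(N,\zeta,\lambda)\ge cN^{\zeta-\gamma},\qquad 0\le\zeta\le\gamma .$$
*In particular $\zeta_p(P)\le\gamma_p(m)$.*

*Remark 1.1.* The deviation inequality fails too. The upper tail of $\sqrt{1+\xi^2}$ is $\exp(-(1+o(1))t^2/(2s^2))$ as $t\to\infty$. Its variance is at most $s^4$, by the Gaussian Poincaré inequality. Since $\phi$ may be multiplied by a small number, there is no constant $C$ for which the bound $\exp(-t^2/(C\,\mathbb V(f(X))+o(1)))$ holds on $\mathcal H_p(N,\gamma)$ for every fixed $t$ as $N\to\infty$.

*Proof of Theorem 1.1.* The letter $K$ denotes constants depending only on $P,\phi,m$. Put $\ell=3m+1$ and $R=\ell+1$. Let $d_i(x)$ be the distance from the restriction of $x$ to $[i-R,i+R]\cap[1,N]$ to the set of admissible words.

**Lemma 1.1.** *There is a function $S=\sum_{j=1}^{N-1}\psi_j$ on $\mathfrak X^N$ such that:*

1. *$|\psi_j|\le K$, and $\psi_j$ depends only on the letters in $[j-\ell,j+1]$;*
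2. *$S(x)=\phi(x)$ for admissible $x$;*
3. *$\Delta_iS(x,e)=0$ whenever $R<i\le N-R$ and $d_i(x)<m$.*

*Proof.* For $j\le\ell$ put $\psi_j=\phi(x_j,x_{j+1})$. For $j>\ell$, let $u(j)$ be an admissible word on $[j-\ell,j]$ nearest to $x_{j-\ell}^j$, chosen as a function of that subword. Put
$$\psi_j=\phi\big(u(j+1)_t^{j+1}\big)-\phi\big(u(j)_t^j\big),\tag{1}$$
where $t$ is the first site at which $u(j)$ and $u(j+1)$ agree. If there is none, put $\psi_j=0$. The first two assertions are clear.

For the third, choose an admissible word $v$ on $[i-R,i+R]$ within distance $m$ of the restrictions of both $x$ and $x^{i,e}$. Let $z$ be either of these two words, and form the $u(j)$ from $z$. For $i-1\le j\le i+R$, the word $u(j)$ is within distance $m$ of $z$ on its domain, hence within distance $2m$ of $v$. By (R2),
$$h_j=\phi\big(u(j)_t^j\big)-\phi\big(v_t^j\big)$$
has the same value for all sites $t$ at which $u(j)$ and $v$ agree. Likewise, any site of agreement may be used in (1) when $i-1\le j<i+R$.

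The domains of $u(j)$ and $u(j+1)$ share $3m+1$ sites, so at one of them $z$, $v$, $u(j)$ and $u(j+1)$ all agree. Using this site gives $\psi_j=\phi(v_j,v_{j+1})+h_{j+1}-h_j$. Hence
$$\sum_{j=i-1}^{i+R-1}\psi_j(z)=\phi\big(v_{i-1}^{i+R}\big)+h_{i+R}-h_{i-1}.$$
The right side does not involve $z_i$, and neither do the other terms of $S$. ∎

We now penalise wrong letters. Let $p'$ be the exponent conjugate to $p$, let $\kappa=N^\gamma$, and define
$$w_{m+1}=1,\qquad w_l=w_{l+1}^{p'}/\kappa\quad(0\le l\le m).$$
These weights increase with $l$. We have $w_0=\kappa^{-(m+1)}$ if $p=\infty$, and $w_0=\kappa^{-(2^{m+1}-1)}$ if $p=2$. In both cases $w_0=N^{-1/2}$. Put
$$r_j=\min(m,d_j),\qquad D=\sum_{j=1}^Nw_{r_j},\qquad F=\sqrt{S^2+D^2}.$$
Then $D\ge\sqrt N$, with equality on admissible words. Thus $f_0=S/\sqrt N$ and $f_1=F/\sqrt N$ take the announced values at $X$. The bounds for $f_0$ hold because $B(S)\le K$ and $H_S$ is a band matrix with bounded entries.

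To treat $F$, fix $x$ and put
$$a_i=\mathbf 1(i\le R\text{ or }i>N-R)+\sum_{|j-i|\le R}w_{r_j(x)+1}.$$
Changing the $i$th letter changes $r_j$ by at most one, and only if $|j-i|\le R$. With Lemma 1.1, this shows that the vector $T=(S,D)$ satisfies
$$|T(x)-T(x^{i,e})|\le Ka_i.\tag{2}$$
By the choice of the weights,
$$a_i\le K,\qquad \sum_ia_i^{p'}\le K\Big(1+\sum_jw_{r_j+1}^{p'}\Big)\le K\kappa D(x).\tag{3}$$
In particular $B(F)\le K$.

If $|i-j|>2R$, no term of $S$ or $D$ involves both sites. The four values of $T$ entering $\Delta_i\Delta_jF$ are then the vertices of a parallelogram, with sides at most $Ka_i$ and $Ka_j$. For large $N$, its points have norm at least $D(x)/2$. The Hessian of the Euclidean norm at $z$ has norm $1/|z|$. So, for all $i,j,y$,
$$|H_F(x,y)_{ij}|\le K\,\mathbf 1(|i-j|\le2R)+K\frac{a_ia_j}{D(x)}.$$
By (3), the matrix on the right has $\ell^p$ operator norm at most $K\kappa$. ∎

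*Proof of Corollary 1.1.* Let $g(t)=\sqrt{1+t^2}$, $\mu=\lambda/(2K_0)$ and $A(\delta)=\Lambda(W_N+\delta g(W_N),\mu)$. The exponential moment bounds show that $A''$ is bounded on $[0,1]$, uniformly in $N$. They also give
$$A'(0)=\mu\left(\frac{\mathbb E[g(W_N)e^{\mu W_N}]}{\mathbb Ee^{\mu W_N}}-\mathbb Eg(W_N)\right)-\mu^2\operatorname{Cov}(W_N,g(W_N))
\longrightarrow\mu\big(\mathbb Eg(\xi+\mu s^2)-\mathbb Eg(\xi)\big).$$
This limit is nonzero, since $t\mapsto\mathbb Eg(\xi+t)$ is even and strictly convex.

Take $\delta=\varepsilon N^{\zeta-\gamma}$, with $\varepsilon$ small and fixed. Then $|A(\delta)-A(0)|\ge c'\delta$ for some $c'>0$. Both $f_0/(2K_0)$ and $(f_0+\delta f_1)/(2K_0)$ lie in $\mathcal H_p(N,\zeta)$, so $\mathcal E_p\ge c'\delta/2$. ∎

*Remark 1.2.* A Hilbert–Schmidt hypothesis, as in [8], does not restore the exponent $1/2$. Let $P$ be $(2m+1)$-rigid, and take $R$, $d_j$ and $S$ for that order of rigidity. Keep the weights $w_0,\dots,w_{m+1}$ of the case $p=2$, but put $r_j=\min(m,\lfloor d_j/2\rfloor)$ and
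$$F=\sqrt N\cos(S/\sqrt N)\,\chi(D/\sqrt N),$$
where $\chi$ is smooth, $\chi(1)=1$, and $\chi=0$ on $[2,\infty)$. Now (2) also holds at the neighbours of $x$, with the same $a_i$. Hence
$$|H_F(x,y)_{ij}|\le Ka_i\mathbf 1(|i-j|\le2R)+Ka_ia_j/\sqrt N .$$
For large $N$ this matrix vanishes unless $D(x)\le3\sqrt N$, so by (3) its Hilbert–Schmidt norm is at most $K\kappa^{1/2}N^{1/4}$. Since $F(X)/\sqrt N=\cos W_N$, the central limit theorem fails at $\zeta=1/4+\gamma_2(m)/2$. We do not claim that this exponent is sharp.

## 2. Functionals of independent blocks

Let a set of sites $I$ be divided into blocks $I_1,\dots,I_n$, with $1\le|I_a|\le L$. Let $Y_1,\dots,Y_n$ be independent. Assume that the law $\mu_a$ of $Y_a$ has support $\mathcal C_a\subset\mathfrak X^{I_a}$, and that $\mu_a\ge\rho>0$ on $\mathcal C_a$.

A set of words is *$k$-connected* if any two of its elements are joined, inside the set, by steps of Hamming length at most $k$. In this section $|\lambda|\le\lambda_0$, and $K$ depends only on $|\mathfrak X|,L,\rho,m,\lambda_0$.

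**Theorem 2.1.** *Assume that each $\mathcal C_a$ is $(2m+2)$-connected. Let $p\in\{2,\infty\}$ and $\kappa\ge1$, and let $F:\mathfrak X^I\to\mathbb R$ satisfy $B(F)\le1$ and $\kappa_p(F)\le\kappa$. Then*
$$\big|\Lambda\big(F(Y)/\sqrt n,\lambda\big)\big|\le
\begin{cases}K\kappa\, n^{-\gamma_p(m)}&\text{if }m\ge1,\\ K\kappa^{1/2}n^{-1/4}&\text{if }m=0.\end{cases}$$

We first collect some tools. Let $Y^a$ be $Y$ with block $a$ resampled, and let $\mathbb E_A$ integrate out the blocks in a set $A$. The Efron–Stein inequality [1, Theorem 3.1] gives
$$\|h-\mathbb E_Ah\|_2^2\le\sum_{a\in A}\mathbb E\big(h(Y)-h(Y^a)\big)_+^2.\tag{4}$$

Call a function $G$ on $\mathcal C=\prod\mathcal C_a$ *Lipschitz* if changing one block changes it by at most $K$. Put $Z_G=(G-\mathbb EG)/\sqrt n$ and $\Lambda_G=\Lambda(Z_G,\lambda)$. The bounded differences inequality [1, Theorem 6.2] gives $1\le\mathbb Ee^{tZ_G}\le e^{Kt^2}$. In particular $|\Lambda_G|\le K$, so we may assume that $n$ is large.

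For two Lipschitz functions we have
$$|\Lambda_G-\Lambda_{G'}|\le K\max_h\big|\mathbb E[h\,(Z_G-Z_{G'})]\big|,\tag{5}$$
where $h$ is either $Z_G+Z_{G'}$ or $\int_0^1\exp\big(\lambda(tZ_G+(1-t)Z_{G'})\big)dt$. Both choices satisfy
$$\|h\|_2\le K,\qquad\|h(Y)-h(Y^a)\|_2\le K/\sqrt n.\tag{6}$$

For a family $\nu=(\nu_a)$ of probability measures, write $G[\nu]=\int G\,d(\otimes_a\nu_a)$. Let $\partial_{ab}G[\nu;\sigma_a,\tau_b]$ be this integral with $\nu_a,\nu_b$ replaced by signed measures $\sigma_a,\tau_b$. Put
$$\nabla^2G[\nu;\sigma,\tau]=\sum_{a\ne b}\partial_{ab}G[\nu;\sigma_a,\tau_b],\qquad|\sigma|^2=\sum_a\|\sigma_a\|_1^2 .$$

The next lemma is a variant of Chatterjee's argument [4], using the inverse of the generator as in [9].

**Lemma 2.1.** *Let $G$ be Lipschitz and $\kappa'\ge1$. Suppose that $|\nabla^2G[\delta_c;\sigma,\tau]|\le\kappa'|\sigma||\tau|$ for all $c\in\mathcal C$ and all families $\sigma,\tau$ of measures of mass zero on the sets $\mathcal C_a$. Then $|\Lambda_G|\le K\kappa'/\sqrt n$.*

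*Proof.* Assume that $\mathbb EG=0$. Let $\Pi_t$ resample each block independently with probability $1-e^{-t}$, and put $U=\int_0^\infty\Pi_tG\,dt$. The operator $\Pi_t$ averages first and second differences and multiplies them by $e^{-t}$ and $e^{-2t}$ respectively. So $U$ satisfies the same hypotheses as $G$. Define
$$\Gamma(U,V)(c)=\frac12\sum_a\sum_{e\in\mathcal C_a}\mu_a(e)\,\Delta_aU(c,e)\,\Delta_aV(c,e).$$
Since $\sum_a(U-\mathbb E_{\{a\}}U)=G$, we have $\mathbb E[GV]=\mathbb E\,\Gamma(U,V)$ for every $V$.

Apply this to $V=G$ and to $V=e^{tG}$, where $t=\lambda/\sqrt n$. Taylor's formula gives $|\Gamma(U,e^{tG})-te^{tG}\Gamma(U,G)|\le Ke^{tG}$. Therefore
$$\left|\frac{\partial\Lambda_G}{\partial\lambda}\right|\le\frac{|\lambda|}{n}\,\frac{|\operatorname{Cov}(\Gamma(U,G),e^{tG})|}{\mathbb Ee^{tG}}+\frac K{\sqrt n}.$$
By Cauchy–Schwarz and polarisation, it is enough to prove that $\mathbb V(\Gamma(V,V))\le Kn\kappa'^2$ for $V=U\pm G$.

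Fix $c,c'\in\mathcal C$ and put
$$\sigma_a=\sum_e\mu_a(e)\Delta_aV(c,e)(\delta_{c_a}-\delta_e),\qquad
\beta_b=\sum_{a\ne b}\partial_{ab}V[\delta_c;\sigma_a,\delta_{c_b}-\delta_{c'_b}].$$
The inequality $(v^2-v'^2)/2\le v(v-v')$ gives $\Delta_b\Gamma(V,V)(c,c'_b)\le K+\beta_b$. Since $|\sigma|\le K\sqrt n$, the hypothesis with $\tau_b=\beta_b(\delta_{c_b}-\delta_{c'_b})$ gives $\sum_b\beta_b^2\le Kn\kappa'^2$. Now use (4). ∎

Our hypothesis on $F$ concerns changes of one letter, whereas Lemma 2.1 concerns changes of a whole block. The next lemma relates the two.

Given $\nu$ and $\varepsilon\in(0,1]$, call a signed measure on $\mathfrak X^{I_a}$ an *$\varepsilon$-flow of size $s_a$* if it can be written as
$$\sum_{u:\,\nu_a(u)\ge\varepsilon}\ \sum_{i\in I_a,\,e\in\mathfrak X}\alpha_a(u,i,e)\,(\delta_u-\delta_{u^{i,e}}),\qquad|\alpha_a|\le s_a .$$

**Lemma 2.2.** *Let each $\tau_b$ be an $\varepsilon$-flow of size $t_b$.*

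*(i) If each $\sigma_a$ is an $\varepsilon$-flow of size $s_a$, then*
$$|\nabla^2F[\nu;\sigma,\tau]|\le K\kappa_2(F)\,\varepsilon^{-1}\|s\|_2\|t\|_2 .$$

*(ii) If $a$ is fixed, $\sigma_a$ has mass zero and $\|\sigma_a\|_1\le2$, then*
$$\sum_{b\ne a}|\partial_{ab}F[\nu;\sigma_a,\tau_b]|\le K\kappa_\infty(F)\,\varepsilon^{-1}\|t\|_\infty .$$

*Proof.* We start with a standard decoupling (see [2]). For words $x,y,y'$, let $M$ have entries $\Delta_i\Delta_jF(x,y_i,y'_j)$ when $i,j$ lie in different blocks, and zero otherwise. Let $A$ be the union of a uniformly chosen set of blocks. Let $z$ equal $y$ on $A$ and $y'$ elsewhere. Then $M=4\,\mathbb E[\mathbf 1_AH_F(x,z)\mathbf 1_{A^c}]$, where the indicators act as diagonal matrices. Hence
$$\|M\|_{\ell^p\to\ell^p}\le4\kappa_p(F).\tag{7}$$

For (i), write $x_a$ for the $a$th block of $x$. For $i\in I_a$ put $\mathbf s_i^e(x)=\alpha_a(x_a,i,e)/\nu_a(x_a)$, or zero if $\nu_a(x_a)<\varepsilon$. Define $\mathbf t^e$ from $\tau$ in the same way. Then
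$$\partial_{ab}F[\nu;\sigma_a,\tau_b]=\sum_{e,e'}\int\sum_{i\in I_a,\,j\in I_b}\mathbf s_i^e(x)\,\mathbf t_j^{e'}(x)\,\Delta_i\Delta_jF(x,e,e')\,d\nu(x).\tag{8}$$
Moreover $\int\|\mathbf s^e\|_2^2\,d\nu\le K\|s\|_2^2/\varepsilon$, and likewise for $\mathbf t^{e'}$. Sum (8) over $a\neq b$, and apply (7) and Cauchy–Schwarz.

For (ii), by linearity we may take $\sigma_a=\delta_u-\delta_{u^{i,e}}$. The expression does not depend on $\nu_a$, so we may take $\nu_a=\delta_u$. Now use (8), the bound $|\mathbf t_j^{e'}|\le\|t\|_\infty/\varepsilon$, and (7) with $p=\infty$. ∎

*Proof of Theorem 2.1.* On each block, let $Q$ be the kernel that puts a uniform letter at a uniform site. For $l\le m$, the probability $Q^l(c,u)$ is at least $1/K$ if $d(c,u)\le l$, and is zero otherwise. Given $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_m\ge\varepsilon_{m+1}=0$, put
$$\nu_{c_a}=\sum_{l=0}^m(\varepsilon_l-\varepsilon_{l+1})\,\delta_{c_a}Q^l,\qquad G_\varepsilon(c)=F[\nu_{c_1},\dots,\nu_{c_n}].$$
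Each $G_\varepsilon$ is Lipschitz, and $G_\varepsilon=F$ on $\mathcal C$ when $\varepsilon_1=0$.

**Step 1: introducing the noise.** Suppose that $m\ge1$, and put $\gamma=\gamma_p(m)$ and $\eta=n^{\gamma-1/2}$. We construct a linear combination $G$ of functions $G_\varepsilon$ with $\varepsilon_m\ge\eta$, whose coefficients have absolute sum at most $3^m$, such that
$$\|Z_F-Z_G\|_2\le K\kappa n^{-\gamma}.\tag{9}$$

Fix $\varepsilon_1,\dots,\varepsilon_{l-1}$. Let $G(t)$ denote $G_\varepsilon$ with $\varepsilon_l=t\le\varepsilon_{l-1}/2$ and $\varepsilon_{l+1}=0$. The measure $\nu_{c_a}$ is affine in $t$. Its derivative $\delta_{c_a}Q^{l-1}(Q-\mathrm{Id})$ is an $(\varepsilon_{l-1}/K)$-flow of size one. Lemma 2.2 gives
$$|G''(t)|\le\frac{K\kappa_2(F)\,n}{\varepsilon_{l-1}},\qquad
|\Delta_aG'(t)|\le K+\frac{K\kappa_\infty(F)}{\varepsilon_{l-1}}.\tag{10}$$
In the second bound, the term $K$ comes from differentiating in block $a$ itself.

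If $p=\infty$, take $\varepsilon_l=n^{-l\gamma}$ and $G=G_\varepsilon$. Then $\varepsilon_m=\eta$. Integrating the second bound in (10) for $l=1,\dots,m$ gives $|\Delta_a(F-G)|\le K\kappa n^{-\gamma}$. Thus (9) follows from (4).

If $p=2$, put $\theta=n^{-1/2-\gamma}$ and $\eta_l=\theta^{1-2^{-l}}$. Then
$$\eta_0=1,\qquad\eta_l^2/\eta_{l-1}=\theta,\qquad\eta_m=\eta,$$
and $4\eta_l\le\eta_{l-1}$ for large $n$. When $\varepsilon_{l-1}\ge\eta_{l-1}$, the first bound in (10) gives
$$\big\|G(0)-\big(2G(\eta_l)-G(2\eta_l)\big)\big\|_\infty\le K\kappa n\theta=K\kappa n^{1/2-\gamma}.$$
Starting from $F$, replace $G(0)$ by $2G(\eta_l)-G(2\eta_l)$ in every term, successively for $l=1,\dots,m$. The resulting function satisfies (9).

When $m=0$, we simply take $G=F$ and $\eta=\kappa^{1/2}n^{-1/4}$. We may assume that $\eta\le1=\varepsilon_0$.

**Step 2: spreading the last layer.** For each $G_\varepsilon$ occurring in $G$, put
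$$\tilde\nu_{c_a}=\nu_{c_a}+\eta\,(\mu_a-\delta_{c_a})Q^m,\qquad\tilde G_\varepsilon(c)=F[\tilde\nu_{c_1},\dots,\tilde\nu_{c_n}].$$
Let $\tilde G$ be the corresponding combination. Since $\eta\le\varepsilon_m$, the measure $\tilde\nu_{c_a}$ is a probability measure on
$$\mathcal N_a=\{u:\ d(u,\mathcal C_a)\le m\}.$$
It gives mass at least $\eta/K$ to every point of this set.

On a Hamming geodesic of length at most $2m+2$ between two words of $\mathcal C_a$, at most one point lies outside $\mathcal N_a$. Any two points of $\mathcal N_a$ are therefore joined by a path in which each edge has an endpoint in $\mathcal N_a$. It follows that every measure $\omega$ of mass zero on $\mathcal N_a$ is an $(\eta/K)$-flow of size $K\|\omega\|_1$ relative to $\tilde\nu_{c_a}$.

Now $\nabla^2\tilde G_\varepsilon[\delta_c;\sigma,\tau]=\nabla^2F[\tilde\nu_c;\tilde\sigma,\tilde\tau]$, where $\tilde\sigma_a=\sum_e\sigma_a(e)\tilde\nu_e$, and likewise for $\tilde\tau$. By Lemma 2.2(i), this is at most $K\kappa\eta^{-1}|\sigma||\tau|$ in absolute value. Lemma 2.1 yields
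$$|\Lambda_{\tilde G}|\le\frac{K\kappa}{\eta\sqrt n}.\tag{11}$$

**Step 3: comparing $G$ and $\tilde G$.** Independently for each block, draw a level $l_a$, equal to $l$ with probability $\varepsilon_l-\varepsilon_{l+1}$. Mark each block of level $m$ with probability $\eta/\varepsilon_m$, and let $A$ be the set of marked blocks. Its mean size is $\eta n$.

Put $F_*(c)=F[(\delta_{c_a}Q^{l_a})_a]$. Then $G_\varepsilon-\tilde G_\varepsilon$ is the average of $F_*-\mathbb E_AF_*$ over the levels and marks, and in particular it is centred. For $h$ as in (5), inequalities (4) and (6) give
$$\big|\mathbb E[h(F_*-\mathbb E_AF_*)]\big|=\big|\mathbb E[(h-\mathbb E_Ah)(F_*-\mathbb E_AF_*)]\big|\le\frac{K|A|}{\sqrt n}.$$
Averaging and using (5), we get $|\Lambda_G-\Lambda_{\tilde G}|\le K\eta$.

For $m=0$, this bound and (11) prove the theorem. For $m\ge1$, we also use (5) and (9) to obtain
$$|\Lambda_F|\le K\Big(\kappa n^{-\gamma}+\eta+\frac{\kappa}{\eta\sqrt n}\Big)\le K\kappa n^{-\gamma},$$
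because $\eta=n^{\gamma-1/2}$ and $\gamma\le1/4$. ∎

## 3. Critical exponents for Markov chains

We call $P$ *$m$-flexible* if, for every length and every choice of first and last letters, the corresponding set of admissible words is $(2m+2)$-connected.

**Theorem 3.1.** *Let $p\in\{2,\infty\}$. If $P$ is $m$-flexible, then $\mathcal E_p(N,\zeta,\lambda)\to0$ for every $\lambda$ and every $0\le\zeta<\gamma_p(m)$. If $P$ is also $m$-rigid, then $\zeta_p(P)=\gamma_p(m)$, and the convergence fails at this exponent for every $\lambda\neq0$.*

**Corollary 3.1.** *Let $p\in\{2,\infty\}$.*

*(i) Let $P$ be a random walk on $\mathbb Z/q\mathbb Z$, $q\ge3$, whose step law has support $\{-1,0,1\}$. Then*
$$\zeta_p(P)=\gamma_p\big(\lfloor(q-3)/4\rfloor\big).$$

*(ii) If all entries of $P^r$ are positive, then $\zeta_p(P)\ge\gamma_p(\lceil r/2\rceil-1)$.*

*(iii) Equality holds in (ii) for the sliding window $X_i=(\omega_i,\dots,\omega_{i+r-1})$, where the $\omega_i$ are independent uniform signs. If moreover $r\ge3$, $\lambda\ne0$ and $0\le\zeta\le\zeta_p(P)$, then as $N\to\infty$*
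$$\mathcal E_p(N,\zeta,\lambda)\asymp N^{\zeta-\zeta_p(P)}.$$

*Remark 3.1.* The loss is already visible at $\zeta=0$. For windows of three bits, a chain with eight states, the error $O(N^{-1/2})$ of [3] becomes exactly of order $N^{-1/4}$ for row sums, and $N^{-1/6}$ for the operator norm.

The proof uses a coupling estimate of the kind found in [7,10].

**Lemma 3.1.** *There is a constant $K$, depending only on $P$, such that for all $J\subset[1,N]$ and $h:\mathfrak X^N\to\mathbb R$, the variable $M=\mathbb E[h(X)\mid X_J]-\mathbb Eh(X)$ satisfies*
$$\mathbb EM^2\le K|J|B(h)^2,\qquad\log\mathbb Ee^{tM}\le Kt^2|J|B(h)^2\quad(t\in\mathbb R).$$

*Proof.* Choose $r$ such that $\alpha=\min P^r>0$. Reveal the letters in $J$ from left to right. Suppose that $j$ is the next site, and compare the conditional laws of $X$ for two possible values of $X_j$.

These laws coincide up to the last revealed site. After $j$, both follow $P$. Between the last revealed site (or site 1, if there is none) and $j$, both are Markov chains in reversed time, with the same kernels. If $\pi_s$ is the law of $X_s$ given the previously revealed letters, the reversed $r$-step probability of going from $y$ to $x$ is
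$$\frac{\pi_{s-r}(x)P^r(x,y)}{\pi_s(y)}\ge\alpha\,\pi_{s-r}(x).$$
On each side of $j$, we can thus couple the paths so that they merge with probability at least $\alpha$ every $r$ steps. Their mean Hamming distance is at most $2r/\alpha$.

So $M$ is a sum of $|J|$ martingale differences bounded by $2rB(h)/\alpha$. Orthogonality and Hoeffding's lemma give the two bounds. ∎

*Proof of Theorem 3.1.* The second assertion follows from the first and Corollary 1.1.

Let $f\in\mathcal H_p(N,\zeta)$ with $\zeta<\gamma_p(m)$, and put $Z=f(X)-\mathbb Ef(X)$. Fix $L\ge2$. For $N\geq L$, let $J$ consist of $N$ and of the sites congruent to 1 modulo $L$. Put
$$M=\mathbb E[Z\mid X_J],\qquad V=\mathbb V(Z\mid X_J),\qquad\Theta=\mathbb E[e^{\lambda Z}\mid X_J].$$

Given $X_J$, the gaps between the sites of $J$ are $n\sim N/L$ independent blocks. Their supports are $(2m+2)$-connected, and their atoms are bounded below in terms of $P$ and $L$. Freezing letters does not increase $B$ or $\kappa_p$. Theorem 2.1, applied to $\sqrt Nf$ with $\kappa=N^\zeta$, therefore gives
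$$\log\Theta=\lambda M+\frac{\lambda^2}2V+o(1).\tag{12}$$
For fixed $L$, the error is uniform in $f$ and in $X_J$.

From now on $K$ depends only on $P$ and $\lambda$. Lemma 3.1 gives
$$\mathbb EM^2\le K/L,\qquad\mathbb EZ^4\le K,\qquad\mathbb E\Theta^2\le K.$$
The function $h=\min(Z^2,L^{1/3})$ satisfies $B(h)\le2L^{1/6}/\sqrt N$ and $\mathbb E(Z^2-h)\le KL^{-1/3}$. By Lemma 3.1, the standard deviation of $\mathbb E[h\mid X_J]$ is at most $KL^{-1/3}$. Since $V=\mathbb E[Z^2\mid X_J]-M^2$, it follows that
$$\mathbb E|V-\mathbb EZ^2|\le KL^{-1/3}.$$

Put $v=\exp(\lambda^2\mathbb EZ^2/2)$. By (12), $\mathbb E|\log(\Theta/v)|\le KL^{-1/3}+o(1)$. We have $|\Theta-v|\le(\Theta+v)\min(1,|\log(\Theta/v)|)$, and both $\mathbb E\Theta$ and $v$ are at least one. Hence Cauchy–Schwarz gives
$$|\Lambda(Z,\lambda)|\le\mathbb E|\Theta-v|\le KL^{-1/6}+o(1).$$
Let $N$, and then $L$, tend to infinity. ∎

*Proof of Corollary 3.1.* (i) Put $m=\lfloor(q-3)/4\rfloor$, so that $4m+3\le q\le4m+6$. Let $\phi$ be the step, taken in $\{-1,0,1\}$, minus its mean. Then (R1) holds.

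Consider two words as in (R2). Between consecutive sites of agreement there are at most $2m+1$ steps. The two sums of these steps are congruent modulo $q$ and differ by at most $4m+2<q$, so they are equal. Thus $P$ is $m$-rigid.

For flexibility, consider words with $k$ steps and given ends. Swapping two adjacent steps changes at most one letter, and so does replacing $(1,-1)$ by $(0,0)$. These moves connect all step sequences with the same sum.

It remains to connect sums $\sigma$ and $\sigma+q$ when both lie in $[-k,k]$. In that case $h=\lceil q/2\rceil\le k$. We can write $\sigma=\sigma_1+\sigma_2$ with integers $\sigma_1\in[-h,h-q]$ and $|\sigma_2|\le k-h$. Choose the last $k-h$ steps with sum $\sigma_2$. The first $h$ steps can have either sum $\sigma_1$ or sum $\sigma_1+q$. The two resulting words differ in at most $h-1\le2m+2$ letters.

(ii) Let $u,v$ be admissible words indexed by $0,\dots,k$, with the same ends. If $k\le r$, then $d(u,v)\le r$. Otherwise, for $0\le j\le k-r$, choose an admissible word equal to $v$ on $[0,j]$ and to $u$ on $[j+r,k]$. These words join $u$ to $v$ by steps of length at most $r$. So $P$ is $m$-flexible for $m=\lceil r/2\rceil-1$.

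(iii) Here $P^r>0$. Let $\phi(x,y)$ be the last sign of $y$, so that (R1) holds. Two distinct admissible words with the same length and ends differ in a sign that appears in $r$ letters. Since $r>2m$ for $m=\lceil r/2\rceil-1$, the chain is $m$-rigid. This gives the exponent, and Corollary 1.1 gives the lower bound on $\mathcal E_p$.

For the upper bound, view $F=\sqrt Nf$ as a function of $rN$ signs. Its first differences are at most one. Its matrix of second differences splits into $r^2$ submatrices, according to the positions of the two signs within their letters. In each of them the diagonal entries are at most 2 in absolute value. The off-diagonal part has norm at most $4N^\zeta$, by (7) with one letter in each block. So the new value of $\kappa_p$ is at most $6r^2N^\zeta$.

Now group together the copies of each $\omega_i$. This gives $N+r-1$ independent blocks, each uniform on two words at distance at most $r\le2m+2$. For $r\ge3$ we have $m\ge1$, and Theorem 2.1 gives $\mathcal E_p=O(N^{\zeta-\gamma_p(m)})$. ∎

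## Conclusion

For every finite irreducible aperiodic chain, Catoni's entrywise hypothesis can be replaced by a row sum or operator norm bound on some interval of positive exponents $\zeta$. That interval can be much shorter than $[0,1/2)$. We have determined it for lazy walks on cycles, for sliding windows, and in the worst case over chains with $P^r>0$. We have not found the exact order of the error for cycles, nor decided whether the critical exponents of every finite chain with at least two states belong to the sequences $\gamma_p(m)$.
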